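\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Spkn}{\mathrm{Sp}(2k,2n)}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cim}{im_{\mathbb{C}}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Proper symplectic decomposition:\\ method of snapshots and existence of optimal bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

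\begin{abstract}
Reduced bases for Hamiltonian systems are commonly obtained from the proper symplectic decomposition (PSD), which minimizes the symplectic projection error of a snapshot matrix $A\in\R^{2n\times s}$ over the symplectic Stiefel manifold $\Spkn$. For its orthogonal counterpart, an optimal basis can be built from linear combinations of the snapshots. In this paper, we ask whether the PSD can likewise be confined to the span of the columns of $A$ and $J_{2n}A$. The answer is governed by the defect $d$, the rank of $A$ minus the rank of the complex snapshot matrix. We prove that it suffices to add any $\min\{k,d\}$ complex directions orthogonal to this span, or one such direction if $A^TJ_{2n}A=0$. Each value of this bound is sharp: with one direction fewer, the optimal error can grow by an arbitrarily large factor. Moreover, we answer the open question of whether the PSD has a minimizer. For almost every $A$ with $s\ge 2k$ columns, a minimizer exists and its image is unique. For $2k\le s\le 2n-3$, however, the matrices without a minimizer form a set of codimension exactly one.
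\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In model reduction of Hamiltonian systems, the reduced basis is taken from the \emph{symplectic Stiefel manifold}
\[
\Spkn=\{X\in\R^{2n\times 2k}\;:\;X^TJ_{2n}X=J_{2k}\},\qquad
J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\qquad 1\le k\le n,
\]
so that the reduced system is again Hamiltonian. Given a snapshot matrix $A\in\R^{2n\times s}$, the \emph{proper symplectic decomposition} (PSD) of Peng and Mohseni \cite{PengM16} selects this basis through the problem
\begin{equation}\label{eq:psd}
\varphi(A):=\inf_{X\in\Spkn}f(X),\qquad f(X)=\|A-XX^+A\|_F^2,\qquad X^+=J_{2k}^TX^TJ_{2n}.
\end{equation}
It is modeled on the proper orthogonal decomposition (POD), whose minimum is always attained and whose modes lie in the image of $A$. The latter fact underlies the \emph{method of snapshots} \cite{Siro87}, which replaces the POD by a problem whose size depends on $s$ only.

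Most methods for \eqref{eq:psd} work on a subset of $\Spkn$. The cotangent lift and the complex singular value decomposition (SVD) from \cite{PengM16}, as well as the greedy method from \cite{AfkhH17}, produce bases with orthonormal columns. The complex SVD has been shown in \cite{BuchBH19} to be optimal among such bases, and a non-orthonormal basis has been derived there from an SVD-like decomposition. Randomized variants can be found in \cite{Herk23,Herk26}. Globally optimal bases have been identified for a special class of linear systems \cite{BuchGH22}. The earlier work closest to a method of snapshots is the nonlinear programming approach in \cite[Section~4.3]{PengM16}. It searches within the image of a precomputed basis and is presented as an approximation to \eqref{eq:psd}.

The unrestricted problem has been treated by Riemannian optimization in \cite{BendZ22} and by Gao, Son and Stykel \cite{GSS24}. The latter authors combine two metrics with the Cayley and quasi-geodesic retractions from \cite{GSAS21} and with their SR retraction, and they start from the cotangent lift. They also point out that it is unknown whether \eqref{eq:psd} has a minimizer. Although these six schemes are formulated on the whole manifold, they never leave a $J_{2n}$-invariant subspace that contains the snapshots and the initial basis, see Proposition~\ref{prop:trap}. This raises a question which, to our knowledge, has not been considered: \emph{can an optimal symplectic basis need directions that are orthogonal to all columns of $A$ and $J_{2n}A$, and if so, how many?} Equivalently, can the optimal error be lowered by appending degrees of freedom that are zero in every snapshot? The argument used for the POD does not apply, since deleting such components from a basis destroys its symplecticity.

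In this paper, we show that these directions, termed \emph{external modes}, can be necessary, and we give a sharp bound for their number. Let $d$ be the difference between the rank of $A$ and the rank of the complex snapshot matrix. In Theorem~\ref{th:critical}, we prove that at every critical point of $f$, the projected snapshots have at most $\min\{k,d\}$ external modes. In particular, they have none if the complex snapshots are linearly independent. Theorem~\ref{th:snapshots} turns this into an exact method of snapshots, in which $n$ is replaced by a number not exceeding $\max\{k,\rank(A)+1\}$. Theorem~\ref{th:sharp} shows that omitting a single external mode can increase the optimal error by an arbitrarily large factor. On the same examples, the schemes from \cite{GSS24} miss the infimum by an arbitrarily large factor.

The same tools answer the existence question. By Theorem~\ref{th:generic}, problem \eqref{eq:psd} has an essentially unique minimizer for almost every $A$ with $s\ge2k$, and by Theorem~\ref{th:codim}, existence fails on a set of codimension one if $2k\le s\le 2n-3$. Here, we borrow three general ideas from low-rank tensor approximation and algebraic distance problems: passing to a closed feasible set \cite{SilvL08}, counting dimensions in the set of critical points \cite{Drai16,QiML20}, and deducing uniqueness from the differentiability of the optimal value \cite{FrieO14}. The results of these works do not cover \eqref{eq:psd}, because the set of admissible approximations $XX^+A$ itself depends on $A$.

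The rest of the paper is structured as follows. In Section~\ref{sec:geometry}, we introduce a closed relaxation of \eqref{eq:psd}, derive its optimality conditions, and show when it is exact. Section~\ref{sec:snapshots} presents the method of snapshots, and Section~\ref{sec:sharp} establishes its sharpness. Existence and uniqueness are studied in Section~\ref{sec:existence}. Section~\ref{sec:concl} contains concluding remarks.

\textbf{Notation.} We write $J=J_{2n}$ and denote the canonical basis of $\R^{2n}$ by $e_1,\dots,e_n,e_1',\dots,e_n'$, so that $e_i^TJe_i'=1$. The image and the conjugate transpose of a matrix $B$ are denoted by $\im(B)$ and $B^*$. Further, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|$ is the Euclidean vector norm, and $\Pi_{\cW}$ is the orthogonal projector onto a subspace $\cW$. Throughout, $A\neq0$.

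\section{Geometry of the symplectic projection}\label{sec:geometry}

In this section, we first collect the required notions. We then replace \eqref{eq:psd} by a problem that always has a solution and compare the two.

\subsection{Basic notions}

For a subspace $\cV\subset\R^{2n}$, let $\cV^\omega=(J\cV)^\perp$ be its symplectic complement and $\rad\cV=\cV\cap\cV^\omega$ its \emph{radical}. The subspace is \emph{symplectic} if $\rad\cV=\{0\}$, \emph{isotropic} if $\cV\subset\cV^\omega$, and \emph{coisotropic} if $\cV^\omega$ is isotropic. The dimensions of $\cV$ and $\rad\cV$ have the same parity. Moreover, $\cV$ is contained in a symplectic subspace of dimension $2k$ if and only if
\begin{equation}\label{eq:embed}
\dim\cV+\dim\rad\cV\le 2k.
\end{equation}
For $X\in\Spkn$, the matrix $XX^+$ is the projector onto $\im(X)$ along $\im(X)^\omega$. Hence, $f(X)$ depends only on $\im(X)$.

As in the complex SVD \cite{PengM16}, up to conjugation, we identify $\R^{2n}$ with $\C^n$ by associating with $B=\left[\begin{smallmatrix}Q\\P\end{smallmatrix}\right]$ the complex matrix $\widehat B=Q-\ii P$. Then $\widehat{JB}=\ii\widehat B$. The $J$-invariant subspaces become the \emph{complex subspaces}, and the orthogonal symplectic matrices become the unitary ones. The smallest complex subspace containing $\im(B)$ is $\cim(B):=\im([B,JB])$, which corresponds to $\im(\widehat B)$. We set
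\[
r=\rank(A),\qquad c=\rank(\widehat A),\qquad d=r-c,
\]
and call $d$ the \emph{defect} of $A$. Note that $2d=\dim(\im(A)\cap\im(JA))$. The \emph{number of external modes} of a matrix $B$ with $2n$ rows is
\[
\gamma(B)=\rank([\widehat A,\widehat B])-c.
\]

We also use the following facts on semialgebraic sets, see \cite[Chapters~2 and~9]{BochCR98}. Sets defined by polynomial equations and inequalities with quantifiers are semialgebraic. Such a set has full dimension if and only if it has an interior point, and otherwise it has measure zero. Semialgebraic maps do not increase the dimension. If the image and all fibers of such a map have dimension at most $a$ and $b$, respectively, then its domain has dimension at most $a+b$. A semialgebraic function is differentiable outside a set of lower dimension. Finally, a semialgebraic set of codimension at least two does not disconnect an open ball.

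\subsection{A closed relaxation}

For every $X\in\Spkn$, the matrix $B=XX^+A$ is feasible for the problem
\begin{equation}\label{eq:relax}
\psi(A):=\min\bigl\{\|A-B\|_F^2\;:\;\rank(B)\le 2k,\;\;B^TJ(A-B)=0\bigr\}.
\end{equation}
Therefore, $\psi(A)\le\varphi(A)$. Since the feasible set is closed, the minimum in \eqref{eq:relax} is attained. Its solutions are referred to as \emph{relaxed minimizers}.

\begin{remark}\label{rem:fullrank}
Let $A=[A_1,0]\,O$, where $O$ is orthogonal and $A_1$ has full column rank. Then $A$ and $A_1$ have the same image and the same cost function $f$. If $[B_1,B_2]\,O$ is feasible for $A$, then $B_1$ is feasible for $A_1$, and the latter holds if and only if $[B_1,0]\,O$ is feasible for $A$. Thus, the relaxed minimizers for $A$ are the matrices $[B_1,0]\,O$, where $B_1$ is a relaxed minimizer for $A_1$. When studying a fixed $A$, we may therefore assume that it has full column rank.
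\end{remark}

We call $(\cV,B)$ a \emph{splitting} of $A$ if $\im(B)\subset\cV$ and the residual $E=A-B$ satisfies $\im(E)\subset\cV^\omega$. A matrix $B$ is feasible in \eqref{eq:relax} exactly if it belongs to a splitting with $\dim\cV\le2k$.

Splittings can be enlarged in the following way. The compression $K=\Pi_{\cV^\omega}J|_{\cV^\omega}$ is skew-symmetric with kernel $\rad\cV$. Hence, $\cV^\omega$ is the orthogonal sum of $\rad\cV$ and $K$-invariant symplectic planes. Let $\cW$ be one of these summands. For $w\in\cW$ and $x\in\cV^\omega\cap\cW^\perp$, we have $x^TJw=x^TKw=0$. Consequently,
\begin{equation}\label{eq:enlarge}
(\cV+\cW,\;B+\Pi_{\cW}E)\quad\text{is a splitting with squared error}\quad\|E\|_F^2-\|\Pi_{\cW}E\|_F^2.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $B$ be a relaxed minimizer and $E=A-B$. Then $\rad\im(B)\perp\im(E)$. If $E\ne0$, then $\rank(B)\ge2k-1$.
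\end{lemma}

\begin{proof}
We apply \eqref{eq:enlarge} with $\cV=\im(B)$. The choice $\cW=\rad\cV$ does not change $\cV$, so $\Pi_{\cW}E=0$ by minimality. If $\rank(B)\le 2k-2$, the same holds for each of the planes, and hence $E=0$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $(\cV,B)$ be a splitting with $\dim\cV\le2k$ and $\dim\rad\cV\le1$. Then there exists $X\in\Spkn$ such that $f(X)\le\|A-B\|_F^2$.
\end{lemma}

\begin{proof}
Suppose first that $\rad\cV$ is spanned by $w\ne0$, so that $\dim\cV$ is odd. By \eqref{eq:enlarge}, we may assume that $w^TE=0$. Then $(Jw)^TJE=0$, and $(\cV+\R Jw,B)$ is a splitting. Since $w^TJ(Jw)\ne0$, the subspace $\cV+\R Jw$ is symplectic. It remains to treat a symplectic $\cV$. In this case, we add planes by \eqref{eq:enlarge} until the dimension equals $2k$ and take for $X$ a symplectic basis of the resulting subspace.
\end{proof}

\subsection{Optimality conditions and exactness}

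For $j\le 2k$, $V\in\R^{2n\times j}$ and $Y\in\R^{j\times s}$, we consider the factorized problem
\begin{equation}\label{eq:factor}
\min_{V,Y}\;\tfrac12\|A-VY\|_F^2\quad\text{subject to}\quad h(V,Y):=V^TJ(A-VY)=0
\end{equation}
with the Lagrange function
\begin{equation}\label{eq:lagr}
\cL(V,Y)=\tfrac12\|E\|_F^2-\langle M,h(V,Y)\rangle=\tfrac12\|E\|_F^2+\langle JVM,E\rangle,\qquad E=A-VY.
\end{equation}
If $h(V,Y)=0$, then $VY$ is feasible in \eqref{eq:relax}. Hence, any full-rank factorization $B=VY$ of a relaxed minimizer solves \eqref{eq:factor} with $j=\rank(B)$. By Lemma~\ref{lem:basic}, it satisfies the assumptions on $(V,Y)$ in the next lemma.

\begin{lemma}\label{lem:kkt}
Let $A$ and $V$ have full column rank, $h(V,Y)=0$, and $\rad\im(V)\perp\im(E)$. Then $\mathrm Dh(V,Y)$ is surjective. If $(V,Y)$ is a critical point of \eqref{eq:factor}, then there is a unique $M\in\R^{j\times s}$ such that $Z:=E+JVM$ satisfies
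\begin{equation}\label{eq:kkt}
V^TZ=0,\qquad ZY^T+JEM^T=0.
\end{equation}
If, in addition, $\im(V)$ is symplectic, then $\im(M)\subset\im(Y)$.
\end{lemma}

\begin{proof}
For any $M$, we have
\[
\langle M,\mathrm Dh(V,Y)[\dot V,\dot Y]\rangle=\langle J(EM^T+VMY^T),\dot V\rangle+\langle V^TJVM,\dot Y\rangle.
\]
Assume that this functional vanishes. Then $\im(VM)\subset\rad\im(V)$ and $EM^T=-VMY^T$. The two sides of the last equation have orthogonal images, so both are zero. This gives $MY^T=0$ and $AM^T=VYM^T+EM^T=0$, i.e., $M=0$. Thus, $\mathrm Dh(V,Y)$ is surjective. A critical point therefore has a unique multiplier, and \eqref{eq:kkt} states that $\nabla_Y\cL=0$ and $\nabla_V\cL=0$.

Finally, let $V^TJV$ be nonsingular and $Y^Tu=0$. The second equation in \eqref{eq:kkt} yields $EM^Tu=0$, and the first one reads $V^TE=-V^TJVM$. Hence, $MM^Tu=0$, which shows that $\ker(Y^T)\subset\ker(M^T)$.
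\end{proof}

The following theorem expresses the infimum in \eqref{eq:psd} as a minimum. Its assumption holds, in particular, whenever $r<n$.

\begin{theorem}\label{th:exact}
If $\im(A)$ is not coisotropic, then $\varphi(A)=\psi(A)$.
\end{theorem}

\begin{proof}
We may assume that $A$ has full column rank $s$. Let $V_0Y_0$ be a full-rank factorization of a relaxed minimizer of rank $j$. By Lemma~\ref{lem:kkt}, the set $\mathcal F=\{(V,Y):\rank(V)=j,\ h(V,Y)=0\}$ is a manifold of dimension $2nj$ near $(V_0,Y_0)$.

For $\rho\ge2$, we estimate the dimension of the subset $\mathcal F_\rho$ on which $\mathcal R=\rad\im(V)$ has dimension $\rho$, assuming that it is nonempty. The subspace $\mathcal R$ is isotropic, and it follows from $A=VY+E$ that $\mathcal R\subset\im(A)^\omega$. As $\im(A)^\omega$ is not isotropic and $\rho\geq2$, the possible subspaces $\mathcal R$ lie in a proper algebraic subset of the Grassmann manifold of $\im(A)^\omega$. This subset has dimension less than $\rho(2n-s-\rho)$. Given $\mathcal R$, the subspace $\im(V)$ lies between $\mathcal R$ and $\mathcal R^\omega$ and depends on $(j-\rho)(2n-j-\rho)$ parameters. Its basis $V$ depends on $j^2$ further parameters. Given $V$, the solutions of $V^TJVY=V^TJA$ form an affine space of dimension $\rho s$. Altogether,
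\[
\dim\mathcal F_\rho<\rho(2n-s-\rho)+(j-\rho)(2n-j-\rho)+j^2+\rho s=2nj.
\]
Therefore, $(V_0,Y_0)$ is a limit of points $(V_i,Y_i)\in\mathcal F$ with $\dim\rad\im(V_i)\le1$. Lemma~\ref{lem:complete} gives $\varphi(A)\le\|A-V_iY_i\|_F^2$, and the right-hand side tends to $\psi(A)$.
\end{proof}

\section{Method of snapshots}\label{sec:snapshots}

We first bound the number of external modes at critical points. The key observation is that the second equation in \eqref{eq:kkt}, written in complex form, is a linear system for $\widehat V$ whose coefficient matrix can be singular only if the complex snapshots are linearly dependent.

\begin{theorem}\label{th:critical}
Let $B$ be a relaxed minimizer, or let $B=XX^+A$, where $X$ is a critical point of $f$ on $\Spkn$. Then
\[
\gamma(B)\le\min\{k,d\}.
\]
In particular, $\gamma(X)\le\min\{k,d\}$ for every critical point $X$ with $\rank(X^+A)=2k$.
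\end{theorem}

\begin{proof}
We may assume that $B\ne0$ and that $A$ has full column rank, so that $\dim_\C\ker(\widehat A)=d$. We claim that $B=VY$, where $Y$ has full row rank $j\le2k$ and \eqref{eq:kkt} holds for some $M$. For a relaxed minimizer, this is Lemma~\ref{lem:kkt}.

Let $X$ be a critical point of $f$. For $V$ near $X$, the constraint in \eqref{eq:factor} determines $Y$, and the cost equals $\frac12f(S)$ for any symplectic basis $S$ of $\im(V)$. Such a basis can be chosen smoothly in $V$ with $S=X$ at $V=X$, e.g., by the SR decomposition \cite[Section~3.3]{GSS24}. Thus, $(X,X^+A)$ is a critical point of \eqref{eq:factor}. By Lemma~\ref{lem:kkt}, its multiplier $M_0$ satisfies $\im(M_0)\subset\im(X^+A)$. If the columns of $O$ form an orthonormal basis of $\im(X^+A)$, the claim holds with $V=XO$, $Y=O^TX^+A$ and $M=O^TM_0$.

Inserting $\widehat E=\widehat A-\widehat VY$ and $\widehat Z=\widehat E+\ii\widehat VM$ into $\widehat ZY^T+\ii\widehat EM^T=0$, we obtain
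\begin{equation}\label{eq:repr}
\widehat VH=\widehat AN,\qquad N=Y^T+\ii M^T,\qquad H=YY^T+\ii(YM^T-MY^T)=N^*N-MM^T.
\end{equation}
Hence, $\widehat V$ maps $\im(H)$ into $\im(\widehat A)$, and $\gamma(B)\le\dim_\C\ker(H)$.

Let $z\in\ker(H)$. Then $Nz\in\ker(\widehat A)$ by \eqref{eq:repr}. If $Nz=0$, then $0=z^*Hz=-\|M^Tz\|^2$, and so $Y^Tz=Nz-\ii M^Tz=0$, which implies $z=0$. This means that $N$ maps $\ker(H)$ injectively into $\ker(\widehat A)$, and $\dim_\C\ker(H)\le d$. Furthermore, $H+\overline H=2YY^T$ is nonsingular. Therefore, $\ker(H)$ meets its complex conjugate only in zero, and $\dim_\C\ker(H)\le j/2\le k$.

The last assertion holds because $\im(X)=\im(B)$ if $\rank(X^+A)=2k$.
\end{proof}

For $d=0$, the matrix $H$ is nonsingular, and \eqref{eq:repr} represents the basis as a complex linear combination $\widehat V=\widehat ANH^{-1}$ of the snapshots.

Since the infimum in \eqref{eq:psd} need not be attained, a statement on the critical points of $f$ alone does not justify a reduction of the search space. It is here that the relaxation is needed. We define
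\[
g(A)=\begin{cases}\min\{k,d\}&\text{if }A^TJA\ne0,\\ 1&\text{if }A^TJA=0.\end{cases}
\]
In the second case, $\im(A)\perp\im(JA)$ and $d=0$. Thus, $c+g(A)\le r$ in the first case and $c+g(A)=r+1$ in the second.

\begin{theorem}\label{th:snapshots}
Let $\cH\subset\R^{2n}$ be any complex subspace that contains $\im(A)$ and has complex dimension $m\ge\max\{k,c+g(A)\}$. Then
\begin{equation}\label{eq:restricted}
\varphi(A)=\inf\{f(X)\;:\;X\in\Spkn,\ \im(X)\subset\cH\}.
\end{equation}
Moreover, if \eqref{eq:psd} has a minimizer, then it has one with $\im(X)\subset\cH$.
\end{theorem}

\begin{proof}
Let $W\in\mathrm{Sp}(2m,2n)$ have orthonormal columns spanning $\cH$. The substitutions $X=W\widetilde X$ and $B=W\widetilde B$ identify the restrictions of \eqref{eq:psd} and \eqref{eq:relax} to $\cH$ with the corresponding problems for $\widetilde A=W^TA\in\R^{2m\times s}$.

Let $B$ be a relaxed minimizer for $A$. By Theorem~\ref{th:critical}, we have $\gamma(B)\le m-c$. Hence, there is an orthogonal symplectic matrix $O$ that is the identity on $\cim(A)$ and maps $\cim([A,B])$ into $\cH$. Then $OB$ is also a relaxed minimizer, and $\psi(\widetilde A)=\psi(A)$.

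Next, $\im(\widetilde A)$ is not coisotropic in $\R^{2m}$. Indeed, if $m>c$, its symplectic complement contains a nonzero complex subspace. If $m=c$, then $g(A)=0$, so that $r=m$ and $A^TJA\ne0$, whereas a coisotropic subspace of dimension $m$ in $\R^{2m}$ is isotropic. Theorem~\ref{th:exact} now gives
\[
\varphi(A)\le\varphi(\widetilde A)=\psi(\widetilde A)=\psi(A)\le\varphi(A),
\]
which proves \eqref{eq:restricted}.

If $X$ is a minimizer of \eqref{eq:psd}, we can take $B=XX^+A$ above. Then $\cV=\im(OB)\subset\cH$ satisfies \eqref{eq:embed}. If $B=A$, it follows that $\im(A)$ lies in a symplectic subspace of $\cH$ of dimension $2k$, for which the error is zero. If $B\ne A$, then $\dim\rad\cV\le1$ by Lemma~\ref{lem:basic} and \eqref{eq:embed}, and Lemma~\ref{lem:complete} applied in $\cH$ provides the required minimizer.
\end{proof}

Since $c+g(A)\le s+1$, the reduction can be carried out without any rank decision. The resulting procedure is given in Algorithm~\ref{alg:snap}. The dimension $n$ enters only through steps~2--4, which require $O(nm^2)$ operations for $s<n$, not counting the solution of the reduced problem.

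\begin{algorithm}[htbp]
\caption{Method of snapshots for the PSD}\label{alg:snap}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{2n\times s}$, $k\le n$, and a tolerance $\eta>0$.
\ENSURE $X\in\Spkn$ with $f(X)\le\varphi(A)+\eta$.
\STATE Set $m=\min\{n,\max\{k,s+1\}\}$.
\STATE Compute a Householder QR decomposition of $\widehat A$, and let $U$ consist of the first $m$ columns of its unitary factor.
\STATE Set $W=\left[\begin{smallmatrix}\operatorname{Re}U&\operatorname{Im}U\\-\operatorname{Im}U&\operatorname{Re}U\end{smallmatrix}\right]$ and $\widetilde A=W^TA$.
\STATE Return $X=W\widetilde X$, where $\widetilde X\in\mathrm{Sp}(2k,2m)$ solves \eqref{eq:psd} for $\widetilde A$ up to $\eta$.
\end{algorithmic}
\end{algorithm}

\section{Necessity of external modes}\label{sec:sharp}

We now show that no value of the bound $g(A)$ can be lowered, and we discuss the consequences for Riemannian gradient methods.

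\subsection{Sharpness of the bound}

Let $\varphi_\ell(A)$ denote the infimum of $f$ over all $X\in\Spkn$ with $\gamma(X)\le\ell$. For $1\le d\le k$, $n\ge2k+d$, $0<\tau\le1$ and $\eps\ge0$, we consider
\[
A_\eps=[\,e_1,\dots,e_d,\;\tau e_{d+1},\dots,\tau e_{2k},\;\eps e_1',\dots,\eps e_d'\,].
\]
Here, $c=2k$, and $\im(A_\eps)$ is not coisotropic because $n>c$. For $\eps>0$, the defect is $d$ and $g(A_\eps)=d$. For $\eps=0$, the image is isotropic and $g(A_0)=1$.

\begin{theorem}\label{th:sharp}
For fixed $k$, $d$, $n$ and $\tau$, the following statements hold.
\begin{enumerate}
\item[\textup{1)}] We have $\varphi_0(A_\eps)\ge\tau^2/4$ for all $\eps\ge0$, whereas $\varphi(A_0)=0$.
\item[\textup{2)}] As $\eps\downarrow0$,
\[
\varphi_d(A_\eps)=\varphi(A_\eps)\le\bigl(3d\,\tau^{2/3}+o(1)\bigr)\eps^{2/3},\qquad
\varphi_{d-1}(A_\eps)\ge\bigl(1-o(1)\bigr)\eps^{2/3}.
\]
\item[\textup{3)}] If $d=k$, $3k\tau^{2/3}<1$, and $\eps>0$ is sufficiently small, then \eqref{eq:psd} has a minimizer for $A_\eps$, and every minimizer has exactly $k$ external modes.
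\end{enumerate}
In particular, the ratio $\varphi_{d-1}(A)/\varphi(A)$ is unbounded on the matrices of defect $d$.
\end{theorem}

\begin{proof}
The proof is divided into four steps.

First, we derive the upper bounds. Theorem~\ref{th:exact} gives $\varphi(A_\eps)=\psi(A_\eps)$, and hence $\varphi(A_0)=0$. Theorem~\ref{th:snapshots} gives $\varphi_d(A_\eps)=\varphi(A_\eps)$. For $\eps>0$ and $i=1,\dots,d$, let $\delta=(\eps^2/\tau)^{1/3}$ and
\[
u_i=e_i+\sqrt{\tau\delta}\,e_{2k+i}+\delta e_{d+i}',\qquad
v_i=e_{d+i}+\sqrt{\delta/\tau}\,e_{2k+i}'-\delta e_i'.
\]
Let $B$ be obtained from $A_\eps$ by replacing the columns $e_i$, $\tau e_{d+i}$ and $\eps e_i'$ with $u_i$, $\tau v_i$ and $-(\eps/\delta)v_i$, respectively. Then $\rank(B)=2k$. The nonzero columns of $A_\eps-B$ are
\[
-\sqrt{\tau\delta}\,e_{2k+i}-\delta e_{d+i}',\qquad
-\sqrt{\tau\delta}\,e_{2k+i}'+\tau\delta e_i',\qquad
\frac{\eps}{\delta}\bigl(e_{d+i}+\sqrt{\delta/\tau}\,e_{2k+i}'\bigr).
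\]
Each of them is annihilated by $u_i^TJ$ and $v_i^TJ$, and the remaining columns of $B$ involve other indices only. Thus, $B$ is feasible in \eqref{eq:relax}, and
\[
\varphi(A_\eps)\le\|A_\eps-B\|_F^2=d\bigl(3\tau\delta+(2+\tau^2)\delta^2\bigr)=3d(\tau\eps)^{2/3}+O(\eps^{4/3}).
\]

Second, we consider an arbitrary feasible $B=[B_0,B_1]$, where $B_0$ has $2k$ columns. Let $Q$ and $P$ be the blocks of rows of $B_0$ associated with $e_1,\dots,e_{2k}$ and $e_1',\dots,e_{2k}'$, and let $B_{\rm ex}$ be the orthogonal projection of $B_0$ onto $\cim(A_\eps)^\perp$. We write
\[
\Sigma=\diag(I_d,\tau I_{2k-d}),\qquad Q=\Sigma(I-\Delta),\qquad\Gamma=B_0^TJB_0,\qquad G=B_{\rm ex}^TJB_{\rm ex}.
\]
Then $\rank(G)\le2\gamma(B)$, and both $\|G\|_2$ and $\|\Sigma\Delta\|_F^2$ are at most $\|A_\eps-B\|_F^2$. The constraint $B^TJB=B^TJA_\eps$ yields $\Gamma=-P^T\Sigma$ and, by skew-symmetry, $\Gamma=\Sigma P$. Inserting this into $\Gamma=Q^TP-P^TQ+G$, we find
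\begin{equation}\label{eq:lyap}
\Gamma=\Delta^T\Gamma+\Gamma\Delta-G.
\end{equation}
Let $B=XX^+A_\eps$ with $\gamma(X)=0$, so that $G=0$. If $\|\Delta\|_2<1/2$, then \eqref{eq:lyap} implies $\Gamma=0$. At the same time, $B_0$ has rank $2k$ and spans the symplectic subspace $\im(X)$, which is a contradiction. Hence, $f(X)\ge\|\Sigma\Delta\|_F^2\ge\tau^2/4$. This proves 1).

Third, we fix $0<\kappa<1$ and consider feasible matrices with $\|A_\eps-B\|_F^2\le\kappa\eps^{2/3}$ along a sequence $\eps\downarrow0$. Then $\Delta\to0$. Eventually, $B_0$ has rank $2k$, and $B_1=B_0Y_1$ for some $Y_1$. With $F=[I_d,0]^T\in\R^{2k\times d}$, the constraint $B_0^TJB=B_0^TJA_\eps$, the error bound, and \eqref{eq:lyap} give
\[
\Gamma Y_1=\eps(I-\Delta)^TF,\qquad\|\Sigma(I-\Delta)Y_1\|_F^2\le\kappa\eps^{2/3},\qquad(1-2\|\Delta\|_2)\|\Gamma\|_2\le\kappa\eps^{2/3}.
\]
After passing to a subsequence, $\eps^{-2/3}\Gamma\to\Gamma_\infty$ and $\eps^{-1/3}Y_1\to Y_\infty$, where
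\[
\Gamma_\infty Y_\infty=F,\qquad\|\Sigma Y_\infty\|_F^2\le\kappa,\qquad\|\Gamma_\infty\|_2\le\kappa.
\]
By \eqref{eq:lyap}, also $\eps^{-2/3}G\to-\Gamma_\infty$. We claim that
\begin{equation}\label{eq:rank}
\rank(\Gamma_\infty)\ge2d.
\end{equation}
Suppose that $\rank(\Gamma_\infty)=2l$ with $l<d$. The Hermitian matrix $\ii\Gamma_\infty$ has $l$ positive eigenvalues, each at most $\kappa$, and its image contains the $d$-dimensional space $F\C^d$. Since $d+l>2l$, there is a unit vector $z\in\C^d$ such that the unit vector $x=Fz$ lies in the sum of the positive eigenspaces. For $y=Y_\infty z$, we have $\Gamma_\infty y=x$. Expanding $x$ and $y$ in eigenvectors gives $|x^*y|\ge1/\kappa$. On the other hand, $\Sigma x=x$ implies $|x^*y|=|x^*\Sigma y|\le\sqrt\kappa$. This contradicts $\kappa<1$ and proves \eqref{eq:rank}.

Finally, \eqref{eq:rank} shows that, for all sufficiently small $\eps>0$, every feasible $B$ with squared error at most $\kappa\eps^{2/3}$ satisfies $\rank(G)\ge2d$ and $\rank(\Gamma)\ge2d$. The first inequality gives $\gamma(B)\ge d$. As $\kappa<1$ is arbitrary, 2) follows. In the setting of 3), we choose $\kappa\in(3k\tau^{2/3},1)$. Then $\Gamma$ is nonsingular for every relaxed minimizer $B$, so $\im(B)$ is symplectic of dimension $2k$, and any symplectic basis of it solves \eqref{eq:psd}. Conversely, for any minimizer $X$, the matrix $B=XX^+A_\eps$ is a relaxed minimizer with $\im(B)=\im(X)$. Hence, $\gamma(X)\ge k$, and equality holds by Theorem~\ref{th:critical}.
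\end{proof}

\begin{remark}
The assumption in Theorem~\ref{th:exact} cannot be dropped. Let $A=[e_1,\dots,e_{2k}]$, so that $\psi(A)=0$. For $n=2k$, the image of $A$ is coisotropic, and $\varphi(A)\ge1/4$ by Theorem~\ref{th:sharp}. After appending a single degree of freedom that vanishes in all snapshots, we have $\varphi(A)=0$, however large $k$ is.
\end{remark}

\subsection{Riemannian gradient methods}

The schemes in \cite{GSS24} have the form $X_{i+1}=\mathcal R_{X_i}(-t_i\operatorname{grad}f(X_i))$, where the gradient is taken in the Euclidean or the canonical-like metric, and $\mathcal R$ is the Cayley, quasi-geodesic or SR retraction. We need only two of their properties, which can be read off from the formulas in \cite[Sections~2 and~3]{GSS24}. Left multiplication by an orthogonal symplectic matrix is an isometry for both metrics, and all three retractions satisfy $\im(\mathcal R_X(T))\subset\im([X,T])$.

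\begin{proposition}\label{prop:trap}
Let $\cH$ be a complex subspace containing $\im(A)$ and $\im(X_0)$. Then, in exact arithmetic, the iterates of each of the six schemes satisfy $\im(X_i)\subset\cH$ for any choice of step sizes.
\end{proposition}

\begin{proof}
The reflection $O=2\Pi_{\cH}-I$ is orthogonal and symplectic, and $OA=A$. Hence, $f(OX)=f(X)$ and $\operatorname{grad}f(OX)=O\operatorname{grad}f(X)$. If $\im(X_i)\subset\cH$, then $O$ fixes $X_i$ and therefore also the gradient at $X_i$. Its columns thus lie in $\cH$, and so do those of $X_{i+1}$.
\end{proof}

For $A_\eps$, the bases given by the cotangent lift and by the complex SVD both lie in $\cim(A_\eps)$. With either initial guess and $\tau=1$, all iterates satisfy $f(X_i)\ge1/4$, while the infimum is $O(\eps^{2/3})$. External modes can thus be exploited only if they are already present in the initial guess.

\section{Existence and uniqueness of optimal bases}\label{sec:existence}

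Two cases can be decided at once. If $r\ge2n-1$, then the radical of the image of a relaxed minimizer, being contained in $\im(A)^\omega$, has dimension at most one. Hence, \eqref{eq:psd} has a minimizer by Lemma~\ref{lem:complete}. Next, let $A^TJA=0$ and $k<r<n$. Then the truncated SVD of $A$ is feasible in \eqref{eq:relax}, and by Theorem~\ref{th:exact}, $\varphi(A)$ equals the POD error with $2k$ modes. This infimum is not attained, since the image of every best approximation of rank at most $2k$ is isotropic of dimension $\min\{r,2k\}>k$ and violates \eqref{eq:embed}. In this section, we determine which of the two situations is typical.

\subsection{Generic snapshot matrices}

Our approach is to fix a subspace and to count the matrices $A$ for which it is optimal. Let $V\in\R^{2n\times j}$ have orthonormal columns. If $h(V,Y)=0$ and \eqref{eq:kkt} holds, then $Z=E+JVM$ gives
\begin{equation}\label{eq:param}
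M=-V^TJZ,\qquad A=VY+Z-JVM.
\end{equation}
On the $2ns$-dimensional linear space of all pairs $(Y,Z)$ with $V^TZ=0$, we define
\[
\Phi_V(Y,Z)=ZY^T+JZM^T+VMM^T,\qquad M=-V^TJZ.
\]
This map takes values in the space $\cT=\{T\in\R^{2n\times j}:V^TT=0\}$ of dimension $j(2n-j)$, and the second equation in \eqref{eq:kkt} becomes $\Phi_V(Y,Z)=0$. The next lemma uses the second-order optimality condition to show that this equation is regular at minimizers.

\begin{lemma}\label{lem:regular}
Let $A$ have full column rank, let $B=VY$ be a relaxed minimizer of rank $j$ with $V^TV=I_j$, and let $Z$ be as in Lemma~\textup{\ref{lem:kkt}}.
\begin{enumerate}
\item[\textup{1)}] The derivative of $\Phi_V$ at $(Y,Z)$ maps onto $\cT$.
\item[\textup{2)}] Suppose that $w\in\rad\im(V)$ and $a\in\ker(Y)$ are nonzero and $Z^TJw=0$. Let $\chi$ be the linear function $(\dot Y,\dot Z)\mapsto\langle Jwa^T,\dot Z\rangle$. Then the derivative of $(\Phi_V,\chi)$ at $(Y,Z)$ maps onto $\cT\times\R$.
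\end{enumerate}
\end{lemma}

\begin{proof}
Let $(T,\lambda)\in\cT\times\R$ be orthogonal to the image of the derivative, where all terms with $\lambda$ are omitted in case~1). We have to show that $T=0$ and $\lambda=0$. Set $M'=-T^TJZ$. Differentiating
\[
\langle T,\Phi_V\rangle+\lambda\chi=\langle T,ZY^T\rangle+\langle T,JZM^T\rangle+\lambda\langle Jwa^T,Z\rangle
\]
with respect to $Y$ gives $T^TZ=0$. Differentiating with respect to $Z$ shows that $TY-JTM-JVM'+\lambda Jwa^T$ is orthogonal to all $\dot Z$ with $V^T\dot Z=0$. Hence, there is a matrix $Y'$ such that
\begin{equation}\label{eq:D}
D:=TY+VY'=J(TM+VM'-\lambda wa^T).
\end{equation}
As $YY^T$ is positive definite, we have
\begin{equation}\label{eq:sum}
\R^j=\im(M)\oplus YY^T\ker(M^T).
\end{equation}

For $u\in\ker(M^T)$, the equation $\Phi_V(Y,Z)u=0$ reads $ZY^Tu=0$. Therefore, $MY^Tu=M'Y^Tu=0$. Together with $Ya=0$ and \eqref{eq:D}, this gives $DY^Tu=0$. Since $V^TT=0$, we obtain $TYY^Tu=0$. Thus, $T$ and $M'^T=Z^TJT$ vanish on the second summand in \eqref{eq:sum}.

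Next, $T^T\Phi_V(Y,Z)=0$ gives $M'M^T=0$. The first expression for $D$ shows that $Z^TD=0$, and the second one then yields $0=Z^TDM^T=M'^TMM^T$. Hence, $M'^T$ also vanishes on the first summand, and $M'=0$. In case~2), evaluating $(Jw)^TDa$ by the two expressions in \eqref{eq:D} now gives $0=-\lambda\|w\|^2\|a\|^2$, so $\lambda=0$. In both cases, $D=JTM$.

Using $JE=JZ+VM$, we find
\[
\mathrm Dh(V,Y)[T,Y']=T^TJE-V^TJD=-M'+T^TVM+V^TTM=0.
\]
Since $(V,Y)$ solves \eqref{eq:factor} and $\mathrm Dh(V,Y)$ is surjective, the second derivative of $\cL$ in the direction $(T,Y')$ is nonnegative \cite[Theorem~12.5]{NoceW06}. Along the line $(V+tT,Y+tY')$, the residual is $E-tD-t^2TY'$. By \eqref{eq:lagr}, the coefficient of $t^2$ in $\cL$ equals
\[
\tfrac12\|D\|_F^2-\langle Z,TY'\rangle-\langle JTM,D\rangle=-\tfrac12\|TM\|_F^2.
\]
It follows that $TM=0$. Hence, $T$ vanishes on both summands in \eqref{eq:sum}.
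\end{proof}

We are now in a position to show that the PSD problem is generically uniquely solvable.

\begin{theorem}\label{th:generic}
Let $s\ge2k$. For all $A\in\R^{2n\times s}$ outside a semialgebraic set of dimension less than $2ns$, problem \eqref{eq:psd} has a minimizer $X$, and $\im(X)$ is the same for all minimizers. If $s\le n$, the exceptional set can be chosen such that, in addition, $\im(X)\subset\im([A,JA])$.
\end{theorem}

\begin{proof}
The set of matrices for which the first assertion fails is semialgebraic, so it suffices to show that it has no interior point. The function $f$ depends only on $AA^T$. For every $s\ge2n$, the map $A\mapsto AA^T$ from the matrices of rank $2n$ onto the positive definite matrices is continuous and open. The case $s>2n$ therefore follows from the case $s=2n$. From now on, $s\le2n$ and $A$ has full column rank. We proceed in three steps.

First, we exclude radicals of dimension at least two. Fix a subspace $\cV$ of dimension $j$ with an orthonormal basis $V$. By Lemma~\ref{lem:regular}, the pairs $(Y,Z)$ that arise from relaxed minimizers with image $\cV$ lie in a semialgebraic manifold of dimension $2ns-j(2n-j)$. In view of \eqref{eq:param},
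\begin{equation}\label{eq:fiber}
\dim\{A\;:\;A\text{ has a relaxed minimizer with image }\cV\}\le2ns-j(2n-j).
\end{equation}
The subspaces $\cV$ with $\dim\rad\cV\ge2$ form a proper algebraic subset of the Grassmann manifold, which has dimension $j(2n-j)$. Thus, the corresponding pairs $(\cV,A)$, and hence the corresponding matrices $A$, form a set of dimension less than $2ns$. We discard this set for all $j\le2k$.

Second, we exclude relaxed minimizers $B=VY$ of rank $j<2k$. Since $s\ge2k$, such a minimizer differs from $A$, and $j=2k-1$ by Lemma~\ref{lem:basic}. By the first step, $\rad\im(V)$ is spanned by one vector $w$. As $w^TE=0$, the pair $\bigl([V,Jw],\left[\begin{smallmatrix}Y\\0\end{smallmatrix}\right]\bigr)$ solves \eqref{eq:factor} with $2k$ columns, and $\im([V,Jw])$ is symplectic. By Lemma~\ref{lem:kkt}, the last row of its multiplier is zero. The other rows then form the unique multiplier for $(V,Y)$. Hence, both pairs have the same $Z$, and the first equation in \eqref{eq:kkt} gives $Z^TJw=0$. Since $j<s$, part~2) of Lemma~\ref{lem:regular} applies. For a fixed $\cV$, the function $\chi$ vanishes at all pairs $(Y,Z)$ under consideration, so the bound \eqref{eq:fiber} improves by one. Letting $\cV$ vary, we again obtain a set of dimension less than $2ns$, which we discard.

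For the remaining $A$, every relaxed minimizer has a symplectic image of dimension $2k$. Therefore, $\varphi(A)=\psi(A)$, and the minimizers of \eqref{eq:psd} are exactly the symplectic bases of these images.

Third, we prove that the relaxed minimizer is unique at every $A$ at which the semialgebraic function $\psi$ is differentiable. Let $B=VY$ be a relaxed minimizer with $V^TV=I$. By Lemma~\ref{lem:kkt} and the implicit function theorem, $(V,Y)$ extends to a smooth family of feasible points of \eqref{eq:factor} for all nearby snapshot matrices. The squared error of this family equals $2\cL$, is at least $\psi$, and coincides with $\psi$ at $A$. Since $\cL$ is stationary in $(V,Y)$ and $\nabla_A\cL=Z$, we get $\nabla\psi(A)=2Z$. Thus, $Z$ is the same for all relaxed minimizers, and it suffices to recover $B$ from $A$ and $Z$.

Let $C=A-Z=VY-JVM$ and $\Omega=V^TJV$. Since $Z^TJV=M^T$, we have $Z^TC=-M^TM$, and so $\im(CZ^TC)=\im(CM^T)$. The equation $V^TJ\Phi_V(Y,Z)=0$ reads $MY^T=\Omega MM^T$. Hence, $\im(M)$ is invariant under $\Omega$, and
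\[
\widehat CM^T=\widehat V(YM^T-\ii MM^T)=-\widehat VMM^T(\Omega+\ii I).
\]
The matrix $\Omega+\ii I$ is invertible on the complexification of $\im(M)$. Indeed, if $b$ belongs to this space and $\Omega b=-\ii b$, then $\|V^TJVb\|=\|b\|=\|JVb\|$. Thus, $JVb=VV^TJVb$, which implies $M^Tb=Z^TJVb=0$ and $b=0$. It follows that $\cim(CZ^TC)=\cim(VM)$. An element $Vb_1+JVb_2$ of this subspace, with $b_1,b_2\in\im(M)$, is orthogonal to $\im(Z)$ if and only if $M^Tb_2=0$, i.e., $b_2=0$. Therefore,
\[
\cV_1:=\im(VM)=\cim(CZ^TC)\cap\im(Z)^\perp
\]
is determined by $A$ and $Z$. The columns of $VM=-VV^TJZ$ lie in $\cV_1\subset\im(V)$, so $VM=-\Pi_{\cV_1}JZ$. We conclude that $B=A-Z-J\Pi_{\cV_1}JZ$ is unique.

Finally, if $s\le n$, then $d=0$ outside a proper algebraic set, and the last assertion follows from Theorem~\ref{th:critical}.
\end{proof}

For $s<2k$, the image of a generic $A$ satisfies \eqref{eq:embed}. In this case, the infimum is zero and is attained as well.

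\subsection{The exceptional set}

The dimension bound in Theorem~\ref{th:generic} cannot be improved. As the data vary, the image of the relaxed minimizer can cross the hypersurface of degenerate subspaces.

\begin{theorem}\label{th:codim}
Let $2k\le s\le2n-3$. Then the set of all $A\in\R^{2n\times s}$ for which \eqref{eq:psd} has no minimizer has dimension exactly $2ns-1$.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{th:generic}, only the lower bound has to be shown. Let $A(t)=[V(t),A_2]$ with
\[
V(t)=[\,e_1,\dots,e_k,\;e_1',\dots,e_{k-1}',\;\sin(t)\,e_k'+\cos(t)\,e_{k+1}\,],
\]
where the columns of $2A_2$ are $s-2k$ distinct vectors among $e_i,e_i'$ with $i\ge k+2$. The unique best approximation of $A(t)$ of rank at most $2k$ is $[V(t),0]$. It is feasible in \eqref{eq:relax} and is hence the unique relaxed minimizer.

Near $[V(0),0]$, the matrices of rank at most $2k$ are parametrized by $V[I_{2k},Y_1]$. Since $h(VS,S^{-1}Y)=S^Th(V,Y)$ for nonsingular $S$, Lemma~\ref{lem:kkt} shows that the constraint has a surjective derivative also in the variables $(V,Y_1)$. With $V=V(0)+T$, the squared error for $A(0)$ has no linear term in $(T,Y_1)$, so the multiplier is zero. Its quadratic term
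\[
\|T\|_F^2+\|Y_1\|_F^2-2\langle A_2,TY_1\rangle
\]
is positive definite because $\|A_2\|_2\le1/2$. The implicit function theorem therefore applies to the optimality system. For every $A$ near $A(0)$, it provides exactly one critical point $B_A=V_A[I_{2k},Y_A]$ near $[V(0),0]$, and this point depends continuously on $A$.

Any relaxed minimizer $B$ for $A$ satisfies $\|A-B\|_F\le\|A-B_A\|_F$. As $A\to A(0)$, it must thus converge to the unique best approximation $[V(0),0]$. Consequently, there is an open ball $\mathcal O$ around $A(0)$, consisting of matrices of full column rank, on which $B_A$ is the only relaxed minimizer.

The Pfaffian of $V_A^TJV_A$ is a continuous semialgebraic function on $\mathcal O$. Along $A(t)$, it equals $\sin(t)$ up to a fixed sign. Its zero set therefore disconnects $\mathcal O$ and has dimension at least $2ns-1$. The matrices in $\mathcal O$ with coisotropic image form a set that is empty for $s<n$ and has codimension $\binom{2n-s}{2}\ge3$ otherwise. For every other $A$ in the zero set, Theorem~\ref{th:exact} gives $\varphi(A)=\psi(A)$. A minimizer $X$ would then satisfy $XX^+A=B_A$ and $\im(X)=\im(V_A)$, which is impossible since $V_A^TJV_A$ is singular.
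\end{proof}

As $\Spkn$ is closed, every minimizing sequence for such a matrix $A$ satisfies $\|X_i\|_F\to\infty$.

\section{Conclusion}\label{sec:concl}

We have established an exact method of snapshots for the PSD. The search can be restricted to the span of the columns of $A$ and $JA$, enlarged by $\min\{k,d\}$ arbitrary external modes, or by one such mode for isotropic data. Each value of this bound is required for some data, and the Riemannian gradient schemes considered here cannot create an external mode that is missing in the initial guess. We have also shown that an optimal symplectic subspace exists and is unique for almost all snapshot matrices with at least $2k$ columns, while existence can fail on a set of codimension one.

These results concern the projection error. They do not provide an efficient global solver for the reduced problem, nor do they bound the error of the resulting reduced-order model. Whether external modes are also beneficial for the reduced dynamics remains to be investigated.

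\end{document}
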